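# IDENTIFIABILITY OF LATENT STATE DYNAMICS FROM LOGGED ACTIONS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a known policy acts on a hidden state, its actions are themselves measurements of that state. We show that these measurements generically determine the latent dynamics. Our setting is the Latent Adaptive Selection Model, with a $d$-dimensional state and $k$ actions. Earlier work states that $E^\star=\lceil d/(k-1)\rceil$ diverse policies identify a linear transition, provided the emission is injective. We first show by a counterexample that injectivity does not guarantee this for noisy emissions. We then remove the emission assumption. For almost every stable linear-Gaussian system and almost every choice of policies, action logs from $\max\{2,\lfloor d/(k-1)\rfloor+1\}$ environments identify the transition matrix, the action effects and the noise covariance. This number is $E^\star$ when $k-1$ is smaller than $d$ and does not divide it, and $E^\star+1$ otherwise. For every $d$ and $k$, exactly $E^\star$ sufficiently exploratory policies suffice within any compact class of alternatives. For $d\ge2$ and $k\ge3$, we also identify nonlinear transitions from $E^\star+1$ environments, whatever the number of nonlinear features.

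## 1 INTRODUCTION

Tutoring, recommendation and clinical systems choose actions in response to a state that the analyst cannot see. Anonymous (2027) formalizes this as the Latent Adaptive Selection Model (LASM). The main theorem of that paper says that a linear-Gaussian transition matrix is identified when the emission is injective and the logged softmax policies jointly respond to every latent direction. This takes $E^\star=\lceil d/(k-1)\rceil$ environments. Nonlinear transitions are left open.

The emission does most of the work in that argument. Its injectivity is taken to fix the state up to an affine map, which the policies then remove. But injectivity is hard to verify, it fails when the records omit part of the state, and for noisy emissions it does not imply the affine reduction.

We use the feedback loop instead. An action displaces the state, the dynamics propagate the displacement, and later actions respond to it. The difficulty is that persistent latent noise also correlates the actions, and the likelihood has no closed form. We separate the two effects by an expansion at small noise. We then pass from local to global uniqueness by showing that a competing system cannot vary with the policies. Our contributions are as follows.

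- **Injective emissions are insufficient.** We construct a LASM that meets the assumptions of the earlier theorem and whose transition matrix is not identified (Proposition 1).
- **Emissions are generically unnecessary.** Actions alone identify the whole linear-Gaussian transition kernel from $E^\star$ or $E^\star+1$ environments (Theorem 1(a)). Emissions and initial laws are arbitrary and may differ between environments.
- **Nonlinear transitions.** For $d\ge2$ and $k\ge3$, the same holds with $E^\star+1$ environments after adding any finite number of suitable known features with unknown coefficients (Theorem 1(b)).
- **The threshold $E^\star$.** With $E^\star$ environments, the identified set is generically discrete. For linear systems under high-temperature policies, it meets any prescribed compact class only at the truth (Theorem 2).

## 2 RELATED WORK

**Identifiability of latent dynamics.** The closest work is Anonymous (2027), from which we take the model, the use of known policies to fix coordinates, and the lower bound $E^\star$. Balsells-Rodas et al. (2024) obtain affine identifiability under injective piecewise-linear emissions. Tolle et al. (2026) allow nonlinear Gaussian transitions and smooth injective emissions, observed through a boundedly complete noise kernel. Zhang et al. (2026) treat state-dependent Gaussian policies with an invertible observation map. Gassiat et al. (2020) allow additive observation noise of unknown law. All of these need an observation channel that carries the full state. Here a trajectory supplies one of $k$ symbols per step.

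**Learning from discrete choices.** Separating the effect of past choices from persistent hidden variation is a classical problem (Heckman, 1981). Connault (2016) and Chang et al. (2020) study identification with finitely many hidden states. Stone et al. (2023) give a spectral estimator for linear systems with Bernoulli outputs, where the outputs do not feed back into the state. Schur (2026) uses policy diversity for the reverse problem, with observed states and hidden actions.

**Generic experiments.** Sontag (2002) shows that $2n+1$ generic experiments suffice for an identifiable analytic model with $n$ parameters; see also Alberti et al. (2026). The idea that one extra generic experiment turns local into global identifiability appears in algebraic settings in Ovchinnikov et al. (2020) and Gesmundo et al. (2025), and we use an analytic form of it. Our work lies in proving identifiability from actions in the first place, in obtaining a count independent of the number of features, and in dispensing with the extra environment when the policies have one spare direction.

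## 3 PROBLEM FORMULATION

### 3.1 The Model

Let $r=k-1\ge1$ and label the actions $0,\dots,r$. Let $\chi_0=0$, and let $\chi_1,\dots,\chi_r$ be the standard basis of $\mathbb R^r$. For $y\in\mathbb R^r$ put
$$\Lambda(y)=\log\Big(1+\sum_{b=1}^re^{y_b}\Big),\qquad \tau_a(y)=e^{\chi_a^\top y-\Lambda(y)},\qquad \tau=(\tau_1,\dots,\tau_r).$$
A policy is a pair $\omega=(W,\beta)\in\mathbb R^{r\times d}\times\mathbb R^r$, and $w_b^\top$ denotes row $b$ of $W$. Every log-linear policy has this form after subtracting the logit of action $0$. With fresh randomness in each draw, the process is
$$A_t=a\ \text{ with probability }\tau_a(WZ_t+\beta),\qquad X_t\sim G(\cdot\mid Z_t,A_t),\qquad Z_{t+1}\sim\mathcal N\big(f(Z_t,A_t),\Sigma\big).$$

**Assumption 1 (Stable dynamics).** The mean transition is
$$f(z,a)=Bz+c_a+Q_a\varphi(z),$$
where $B$ has spectral radius less than $1$, and $\Sigma\succ0$. The feature map $\varphi:\mathbb R^d\to\mathbb R^q$ is known. It has a bounded holomorphic extension to $\{|\mathrm{Im}\,z|<\gamma_0(1+|\mathrm{Re}\,z|)\}$ for some $\gamma_0>0$, and the functions $1,z_1,\dots,z_d,\varphi_1,\dots,\varphi_q$ are linearly independent.

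The case $q=0$ is the linear model of Anonymous (2027), who also works with a stationary state law. Gaussian radial basis functions are examples of admissible features. By Cauchy's estimates, each derivative of $\varphi$ is bounded on $\mathbb R^d$.

The unknown $\theta=(B,(c_a),(Q_a),\Sigma)$ ranges over a connected open set $\Theta$. We write
$$C=(c_1-c_0,\dots,c_r-c_0),\qquad \bar x=(I-B)^{-1}c_0,\qquad P=\sum_{j\ge0}B^j\Sigma (B^j)^\top .$$
As usual, $(B,C)$ is *controllable* if $(C,BC,\dots,B^{d-1}C)$ has rank $d$, and $(W,B)$ is *observable* if $(B^\top,W^\top)$ is controllable.

### 3.2 Multi-Environment Setting

**Assumption 2 (Logged policies).** The $E$ environments share $\theta$. Their policies $\boldsymbol\omega=(\omega_1,\dots,\omega_E)$, with $\omega_e=(W_e,\beta_e)$, are known.

We assume nothing about the emission kernels or the initial laws. The policy diversity condition of Anonymous (2027) says that the stacked matrix $(W_1;\dots;W_E)$ has rank $d$. It holds for almost all policies once $E\ge E^\star=\lceil d/r\rceil$.

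### 3.3 Identifiability Target

**Definition 1.** The *identified set* $\mathcal I(\theta,\boldsymbol\omega)$ consists of those $\tilde\theta\in\Theta$ such that, in each environment, $\theta$ and $\tilde\theta$ generate the same law of $(A_t)_{t\ge1}$ from some pair of initial laws.

Two LASMs with the same law of actions and emissions have the same law of actions. So $\mathcal I=\{\theta\}$ implies exact identifiability in the sense of Anonymous (2027) within $\Theta$, for all emissions and initial laws at once.

## 4 NON-IDENTIFIABILITY UNDER INJECTIVE EMISSIONS

### 4.1 Diverse Policies

**Proposition 1.** *For $d=k=E=2$, there is a continuum of stationary linear LASMs with distinct matrices $B$, the same diverse policies, and the same law of $(A_t,X_t)_{t\ge1}$ in each environment. Their common emission $X=g(z,\epsilon)$ is an injective immersion in $z$ for every value of $\epsilon$. The map from $z$ to the law of $X$ is also an injective immersion.*

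*Proof.* See Appendix A.1. □

Thus Theorem 1 of Anonymous (2027) is false as stated for noisy emissions, under either reading of injectivity. The example also shows that a theorem covering all emissions must exclude some systems or policies.

### 4.2 Too Few Policies

We recall the lower bound, which is unaffected.

**Proposition 2 (Anonymous, 2027).** *Let $q=0$ and $E<E^\star$, and suppose $B$ is not a multiple of $I$. Then every neighborhood of $\theta$ contains a system with a different $B$ and the same laws of actions and emissions.*

*Proof.* Choose $v\neq0$ with $W_ev=0$ for all $e$. Since $B$ is not scalar, some $vu^\top$ does not commute with it. Change latent coordinates by $M=I+\lambda vu^\top$, with $\lambda\ne0$ small, transforming the emissions and initial laws accordingly. Then $W_eM^{-1}=W_e$, while $MBM^{-1}\ne B$. □

## 5 IDENTIFIABILITY FROM LOGGED ACTIONS

### 5.1 Resolving Confounding Through Feedback

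Fix a full-rank $W^0$ whose rows are distinct and nonzero, and pairwise linearly independent if $d\ge2$. Its *policy family* is the connected analytic manifold
$$\Omega=\{(W^0M,\beta):\det M>0,\ \beta\in\mathbb R^r\}.$$
For $r\le d$ this is an open set of policies. The definition lets us treat $r>d$ in the same way. *Generic* means outside a closed null set. We repeatedly use that a nonzero analytic function on a connected manifold is generically nonzero.

The first lemma removes the unknown initial law, by conditioning the stationary process on a long run of action $0$.

**Lemma 1.** *There is a law $p(\theta,\omega)$ on action sequences with the following properties.*

1. *Under $\omega$, the systems $\theta$ and $\tilde\theta$ generate the same action law from some pair of initial laws if and only if $p(\theta,\omega)=p(\tilde\theta,\omega)$.*
2. *The probability $p_v(\theta,\omega)$ of each finite initial word $v$ is positive and continuous. It is analytic on $\Theta\times\Omega$ for each policy family $\Omega$.*

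For $q=0$, define
$$\zeta(\theta,\omega)=\big(W\bar x,\ (WB^jC)_{j\ge0},\ (WB^jPW^\top)_{j\ge0}\big).$$
Its second component is the response of the logits to past actions. Its third is the autocovariance of their noise. The next lemma says in particular that one action log separates the two locally.

**Lemma 2.** *Let the policies range over fixed policy families.*

1. *If $E\ge E^\star$, the map $\theta\mapsto(p(\theta,\omega_e))_{e\le E}$ has injective differential at generic $(\theta,\boldsymbol\omega)$.*
2. *If $q=0$, then $\ker\partial_\theta p=\ker\partial_\theta\zeta$ at generic $(\theta,\omega)$.*

No competitor can match an entire policy family.

**Lemma 3.** *Suppose $p(\theta,\omega)=p(\tilde\theta,\omega)$ for all $\omega$ in a policy family. Then $\tilde\theta=\theta$ in each of these cases:*

1. *$q=0$, the eigenvalues of $B$ are distinct and nonzero, and $(B,C)$ is controllable;*
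2. *$q$ is arbitrary, $d\ge2$ and $k\ge3$.*

Finally, one spare policy direction will prevent a competitor from adapting to the policies.

**Lemma 4.** *Let $E\ge2$ and $Er>d$. Let $y(\omega_1,\dots,\omega_E)\in\mathbb R^d$ be analytic on a product of connected open subsets of policy families. If $W_ey$ depends only on $\omega_e$ for each $e$, then $y$ is constant.*

The lemmas are proved in Appendices A.2–A.6.

### 5.2 Identifiability Without Emissions

**Theorem 1 (Identifiability from actions).** *Under Assumptions 1 and 2, $\mathcal I(\theta,\boldsymbol\omega)=\{\theta\}$ for Lebesgue-almost every $(\theta,\boldsymbol\omega)$ in each of these cases:*

*(a) $q=0$ and $E\ge\max\{2,\lfloor d/(k-1)\rfloor+1\}$;*

*(b) $q$ is arbitrary, $d\ge2$, $k\ge3$ and $E\ge E^\star+1$.*

*Proof.* See Appendix A.7. □

Only the true system and the policies must avoid a null set. The competitor ranges over all of $\Theta$.

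### 5.3 Minimum Number of Environments

If $k-1<d$ and $k-1$ does not divide $d$, Theorem 1(a) meets the lower bound of Proposition 2. For example, with $d=5$ and $k=3$, three action logs suffice, while two environments fail even with noiseless injective emissions. For all $d$ and $k$, the following holds at the threshold itself.

**Theorem 2 (Exactly $E^\star$ environments).** *Let $E=E^\star$. For almost every $(\theta,\boldsymbol\omega)$:*

*(a) for any $q$, the set $\mathcal I(\theta,\boldsymbol\omega)$ has finitely many points in each compact subset of $\Theta$;*

*(b) if $q=0$, then for each compact $K\subset\Theta$ containing $\theta$ there is $\varepsilon_0>0$ such that*
$$\mathcal I\big(\theta,(\varepsilon W_e,\beta_e)_{e\le E}\big)\cap K=\{\theta\}\qquad\text{for all }0<\varepsilon<\varepsilon_0.$$

*Proof.* See Appendix A.8. □

## 6 CONCLUSION

Known adaptive policies generically identify latent dynamics without any other observation. For linear systems, discarding the emissions costs at most one environment, and often none.

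Two cases remain open. When $k-1$ divides or exceeds $d$, we do not know whether $E^\star$ generic policies exclude every linear competitor. For nonlinear transitions with $k=2$ or $d=1$, we prove only that the identified set is discrete. Our results concern population laws over unbounded horizons, and we give no finite-sample rates.

## A APPENDIX

### A.1 Proof for Proposition 1

For $|\rho|<1$, take $c_0=c_1=0$, $Z_1\sim\mathcal N(0,I)$ and
$$B=\begin{pmatrix}0&\rho\\0&0\end{pmatrix},\qquad\Sigma=\mathrm{diag}(1-\rho^2,1).$$
The process is stationary. The blocks $Z_1^1$ and $(Z^2_t,Z^1_{t+1})$, $t\ge1$, are mutually independent. In environment $e\in\{1,2\}$, action $1$ has probability $\sigma(Z_t^e)$, where $\sigma$ is the logistic function. These policies are diverse.

*The emission.* Let $\pi_j$ be the orthogonal polynomials for the law of $\sigma(N)$, where $N\sim\mathcal N(0,1)$. Put $u(s)=(\pi_j(\sigma(s)))_{j=2}^5$. This vector is bounded, and
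$$\mathbb E[u(N)\sigma(N)]=\mathbb E[u(N)(1-\sigma(N))]=0.\tag{1}$$
By the three-term recurrence, $x\pi_3(x)$ and $x\pi_4(x)$ lie in the span of $\pi_2,\dots,\pi_5$. Also, $\pi_3$ and $\pi_4$ have no common zero. Hence $u(s)\neq0$, and $\sigma(s)$ is recovered from any nonzero multiple of $u(s)$ as a ratio of linear forms. It follows that $h(z)=u(z^1)\otimes u(z^2)\in\mathbb R^{16}$ is an injective immersion.

Let $X$ have density $1+\alpha\sum_ih_i(z)\cos(2\pi x_i)$ on $[0,1]^{16}$, with $\alpha>0$ small. Its law is an injective immersion in $z$. Generate it smoothly in $z$ by successive conditional quantiles. Then append the coordinates $\cos(\eta_i+\sigma(z^i))$ and $\sin(\eta_i+\sigma(z^i))$ for $i=1,2$, with independent uniform angles $\eta_i$. These make the emission an injective immersion for each noise value. Their law does not depend on $z$, so we may ignore them below.

*The observed law.* The joint density of $n$ actions and emissions is
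$$\mathbb E\prod_{t=1}^n\tau_{a_t}(Z_t^e)\Big(1+\alpha\sum_ih_i(Z_t)\cos(2\pi x_{t,i})\Big).$$
Expand the product, and consider a term with factors $h_i(Z_t)$ at a nonempty set $S$ of times.

If $e=1$, take $t=\min S$. The block containing $Z_t^1$ enters only through a coordinate of $u(Z_t^1)\tau_{a_t}(Z_t^1)$, so the term vanishes by (1). If $e=2$, use $t=\max S$ and the block containing $Z_t^2$ in the same way. The remaining term equals $2^{-n}$, because the $Z_t^e$ are independent over $t$. The law therefore does not depend on $\rho$. □

### A.2 Proof for Lemma 1

Define
$$(T_ah)(z')=\int h(z)\,\tau_a(Wz+\beta)\,\mathcal N(z';f(z,a),\Sigma)\,dz.$$
From an initial density $h$, the word $a_1\dots a_n$ has probability $\int T_{a_n}\cdots T_{a_1}h$.

Choose a Euclidean norm in which $\|B\|<1$. For small $\gamma>0$, the form
$$\gamma|z|^2-\gamma|z'|^2+\tfrac12(z'-Bz)^\top\Sigma^{-1}(z'-Bz)$$
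is positive definite. This follows from $|z'|^2\le(1+\eta)\|B\|^2|z|^2+(1+1/\eta)|z'-Bz|^2$ with $\eta$ small. Since $f(z,a)-Bz$ is bounded, there are constants $K_1,K_2>0$, locally uniform in the parameters, such that
$$0<e^{\gamma|z'|^2}\,\mathcal N(z';f(z,a),\Sigma)\,\tau_a(Wz+\beta)\,e^{-\gamma|z|^2}\le K_1e^{-K_2(|z|^2+|z'|^2)}.\tag{2}$$
So $T_a$ is Hilbert–Schmidt on $\mathcal H=\{h:he^{\gamma|z|^2}\in L^2\}$, and it is continuous in the parameters by dominated convergence. Integration is a bounded functional on $\mathcal H$.

We use Jentzsch's theorem (Schaefer, 1974, Sections V.5–V.6). A compact integral operator $T$ on $L^2$ with a strictly positive kernel has spectral radius $\varrho>0$. This is an algebraically simple eigenvalue with strictly positive left and right eigenfunctions, and the rest of the spectrum lies in a smaller disc.

Consequently $\varrho^{-n}T^n$ converges to a rank-one projection. By the resolvent contour formula, that projection inherits continuous, smooth or analytic dependence on parameters from $T$. In the smooth case, the same formula gives convergence of all parameter derivatives.

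*Part 1.* The operator $\sum_aT_a$ preserves integrals, so its spectral radius is $1$. Its powers take every probability density in $\mathcal H$ to a stationary density $\pi\in\mathcal H$ in the limit. The one-step law from any point lies in $\mathcal H$. By bounded convergence, the probability of a word starting at time $n$ therefore tends to its stationary value, for every initial law. Thus the action law determines the stationary action law.

Let $\nu$ be the leading eigenfunction of $T_0$, normalized to have integral $1$. Define $p$ to be the action law started from $\nu$. Since $T_0^n\pi/\int T_0^n\pi\to\nu$,
$$p_v=\lim_{n\to\infty}\frac{\Pr_\pi(0^nv)}{\Pr_\pi(0^n)}.\tag{3}$$
Hence equal action laws give equal $p$. The converse holds because $p$ is itself an action law. Formula (3) shows that $p$ does not depend on the norm, weight or coordinates chosen. It remains valid with any probability density in $\mathcal H$ in place of $\pi$.

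*Part 2.* Positivity and continuity are now clear. For $W=W^0M$, use the state $Mz$. The policy matrix becomes the constant $W^0$, the drift becomes $Mf(M^{-1}z,a)$, and the covariance becomes $M\Sigma M^\top$.

Give $(\theta,M,\beta)$ a small complex perturbation. For real $z$, the point $M^{-1}z$ stays in the region of Assumption 1, so $\varphi(M^{-1}z)$ is bounded and holomorphic in $M$. Also $|\tau_a(W^0z+\beta)|\le\sqrt2$ when every $|\mathrm{Im}\,\beta_b|<\pi/4$. The upper bound in (2) therefore persists for the modulus of the kernel. So the $T_a$ are holomorphic as Hilbert–Schmidt operators, and $\nu$ and $p_v$ are analytic. □

### A.3 A Small-Noise Expansion

For a word $v=a_1\dots a_{t-1}$, define the conditional logits
$$L_t=\big(\log(p_{vb}/p_{v0})\big)_{b=1}^r.$$
Set $a_j=0$ for $j\le0$. Let $x_j$ be the noiseless linear path, with $x_j=\bar x$ for $j\le1$ and $x_{j+1}=Bx_j+c_{a_j}$. Explicitly,
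$$x_t=\bar x+\sum_{j<t}B^{t-1-j}C\chi_{a_j}.\tag{4}$$
Put $y_j=Wx_j+\beta$ and $\Gamma_i=WB^iPW^\top$, and define
$$R_t(\Sigma)=\tfrac12\,\mathrm{diag}\,\Gamma_0+\sum_{j<t}\Gamma_{t-j}\chi_{a_j}-\sum_{j\le t}\Gamma_{t-j}\tau(y_j).\tag{5}$$
Here $\mathrm{diag}\,\Gamma_0$ is the vector of diagonal entries, and the sums start at $-\infty$. The expression is linear in $\Sigma$. Let $\xi_j$ be the bounded solution of $\xi_{j+1}=B\xi_j+Q_{a_j}\varphi(x_j)$.

**Lemma 5.** *The logits of the system $(B,c,s^2Q,s^2\Sigma)$ extend smoothly to $s=0$, jointly in $s$ and $\theta$, and*
$$L_t=y_t+s^2\big(W\xi_t+R_t(\Sigma)\big)+O(s^3).$$
*If $q=0$, they are even in $s$.*

*Proof.* Along a fixed word, write $Z_j=x_j+sU_j$. Then
$$U_{j+1}=BU_j+sQ_{a_j}\varphi(x_j+sU_j)+\epsilon_j,\qquad\epsilon_j\sim\mathcal N(0,\Sigma),$$
and step $j$ carries the weight $\tau_{a_j}(y_j+sWU_j)$. These kernels satisfy (2), including at $s=0$. Parameter derivatives add only factors of polynomial growth, so the operators are smooth in the parameters. For $j\le0$ they all equal one operator, to which Jentzsch's theorem applies.

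Hence $L_t$ is smooth. We may compute its derivatives by starting at time $-n$ from $U_{-n}\sim\mathcal N(0,P)$ and letting $n\to\infty$. This initial density lies in $\mathcal H$ for small $\gamma$.

For fixed $n$, we have $WU_j=V_j+sW\xi_j^{(n)}+O(s^2)$. Here $V$ is a centered stationary Gaussian process with $\mathrm{Cov}(V_t,V_j)=\Gamma_{t-j}$ for $j\le t$, and $\xi^{(n)}$ solves the recursion for $\xi$ from $\xi^{(n)}_{-n}=0$. Put $g_j=\chi_{a_j}-\tau(y_j)$. The log-probability of the word through time $t$ is
$$\sum_j\log\tau_{a_j}(y_j)+s^2\Big[\sum_jg_j^\top W\xi^{(n)}_j+\tfrac12\mathrm{Var}\sum_jg_j^\top V_j-\tfrac12\sum_j\mathrm{tr}\big(\Gamma_0\nabla^2\Lambda(y_j)\big)\Big]+O(s^3).$$
Changing $a_t$ from $0$ to $b$ adds $\chi_b^\top y_t$ to the first sum. Inside the bracket it only adds $\chi_b$ to $g_t$. The bracket therefore changes by coordinate $b$ of
$$W\xi^{(n)}_t+\sum_{-n\le j<t}\Gamma_{t-j}g_j+\tfrac12\,\mathrm{diag}\,\Gamma_0-\Gamma_0\tau(y_t).$$
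Letting $n\to\infty$ gives the expansion. For $q=0$, the symmetry $U\mapsto-U$ gives evenness. □

### A.4 Proof for Lemma 2

By analyticity, a lower bound on the rank of the differential at one point holds generically. We find such a point near zero noise.

*Step 1: the limiting differential.* Dots denote components of a tangent vector, and $\dot f(z,a)=\dot Bz+\dot c_a+\dot Q_a\varphi(z)$. The remainder in Lemma 5 is $s^3$ times a smooth function. Hence, as $s\to0$, the differential of $L_t$ at $(B,c,0,s^2I)$ converges to
$$J_t[\dot\theta]=W\dot x_t+R_t(\dot\Sigma),$$
where $\dot x_j$ is the bounded solution of $\dot x_{j+1}=B\dot x_j+\dot f(x_j,a_j)$. A nonzero minor of $J$ remains nonzero for small $s>0$. Since the logits are functions of $p$, it suffices to bound the kernel of $J$, taken over all words.

*Step 2: a convenient system.* Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. Take
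$$Bb_i=b_{i+1}\ \ (i<d),\qquad Bb_d=\tfrac12b_1,\qquad c_1=b_1,\qquad c_a=0\ \ (a\neq1).$$
Then $B^d=\frac12I$ and $(B,C)$ is controllable. The eigenvalues of $B$ are distinct, so $(W,B)$ is observable for generic $\omega\in\Omega$. By (4) and binary expansion, the points $x_t$ reached by words in $\{0,1\}$ are dense in $[0,2]^d$.

Let $\mathcal V$ be the finite-dimensional space of functions of $x$ spanned by $1$, the coordinates, and the $\varphi_l(B^ix)$ with $0\le i<d$. We claim that for generic $\omega\in\Omega$ the functions
$$x\mapsto\tau_b(WB^ix+\beta),\qquad1\le b\le r,\quad1\le i\le d,\tag{6}$$
are linearly independent modulo $\mathcal V$.

No $B^j$ with $0<|j|<d$ is scalar. So for generic $W$ in the family, the covectors $w_b^\top B^i$ are distinct and nonzero. Choose $\dim\mathcal V+1$ positive multiples of this $W$ such that all the resulting covectors are distinct. Distinct exponentials are linearly independent. For at least one multiple, the functions $\exp(w_b^\top B^ix)$ are therefore independent modulo $\mathcal V$, since otherwise $\mathcal V$ would contain $\dim\mathcal V+1$ independent functions.

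Use that multiple and set every $\beta_b=\log\lambda$. After division by $\lambda$, the functions (6) tend pointwise to these exponentials as $\lambda\to0$. Independence modulo $\mathcal V$ is witnessed by a determinant of finitely many evaluations. That determinant is nonzero for small $\lambda$ and analytic in $\omega$, which proves the claim.

*Step 3: the kernel.* Take $\omega$ generic, and suppose $J_t[\dot\theta]=0$ for all words. Write $\dot P=\sum_jB^j\dot\Sigma(B^j)^\top$ and $\dot\Gamma_i=WB^i\dot PW^\top$, so that $\dot\Gamma_{i+d}=\frac12\dot\Gamma_i$. Append $d$ zeros to a word with $x_t=x$. The equation $J_{t+d}-\frac12J_t=0$ reads
$$\sum_{i=1}^d\dot\Gamma_{d-i}\,\tau(WB^ix+\beta)=\tfrac14\,\mathrm{diag}\,\dot\Gamma_0+\sum_{i=0}^{d-1}WB^{d-1-i}\dot f(B^ix,0).$$
By density and analyticity, this holds for all $x\in\mathbb R^d$. Each coordinate of the right side lies in $\mathcal V$. Step 2 gives $\dot\Gamma_0=\dots=\dot\Gamma_{d-1}=0$. By observability, and then by $J_t=0$,
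$$\dot PW^\top=0,\qquad W\dot x_t=0\ \text{ for all words}.\tag{7}$$

*Part 1.* Choose generic diverse policies. Applying (7) in each environment gives $\dot P=0$ and $\dot x_t=0$. Hence $\dot\Sigma=\dot P-B\dot PB^\top=0$, and $\dot f(x_t,a)=0$ for every word and action. Density and analyticity give $\dot f\equiv0$. The linear independence in Assumption 1 gives $\dot\theta=0$.

*Part 2.* Use $(B,C,\bar x,P)$ as coordinates. Suppose the observability matrix $\mathcal O=(W;WB;\dots;WB^{d-1})$ and the controllability matrix $\mathcal C=(C,\dots,B^{d-1}C)$ have rank $d$. We compute $\ker\partial_\theta\zeta$ by the standard uniqueness argument for minimal realizations.

If $\mathcal{OC}$ has zero derivative, then $\dot{\mathcal C}=Y\mathcal C$ and $\dot{\mathcal O}=-\mathcal OY$ for a unique matrix $Y$. The first blocks give $\dot C=YC$ and $WY=0$. If $\mathcal OB\mathcal C$ also has zero derivative, then $\dot B=YB-BY$. The derivative of $WB^jPW^\top$ is then $WB^j(\dot P-YP-PY^\top)W^\top$. So the kernel is given exactly by
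$$\dot B=YB-BY,\quad\dot C=YC,\quad WY=0,\quad W\dot{\bar x}=0,\quad(\dot P-YP-PY^\top)W^\top=0.\tag{8}$$
With $m=\dim\ker W$, its dimension is $N=md+m+m(m+1)/2$, whatever $P$ is. Only $j<2d$ is needed in $\zeta$, by Cayley–Hamilton. The constant rank theorem shows that (8) is the tangent space to a level set of $\zeta$.

Started from $\mathcal N(\bar x,P)$, a word has probability $\mathbb E\prod_t\tau_{a_t}(y_t+V_t)$, where $V$ is centered Gaussian with autocovariances $\Gamma_i$. This depends on $\theta$ only through $\zeta$. By Lemma 1, $p$ is constant on level sets of $\zeta$, so $\ker\partial_\theta\zeta\subseteq\ker\partial_\theta p$.

Conversely, (4) and (7) put $\ker J$ inside the space (8) with $P=0$. So $\dim\ker\partial_\theta p\le N$ generically, and the two kernels agree. □

### A.5 Proof for Lemma 3

*Part 1.* Rescaling the state shows that $\theta$ under $(\varepsilon W,\beta)$ has the same $p$ as $(B,\varepsilon c,\varepsilon^2\Sigma)$ under $(W,\beta)$. By Lemma 5, its logits are
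$$L_t=\beta+\varepsilon Wx_t+\varepsilon^2\Big(\sum_{j<t}\Gamma_{t-j}\chi_{a_j}+\text{a term independent of the word}\Big)+O(\varepsilon^3).$$
Compare the two systems at order $\varepsilon$, for all $W$ in the family. Their paths $x_t$ agree. By (4), so do $\bar x$ and every $B^jC$. Controllability gives $\tilde B=B$, and then $\tilde c_a=c_a$.

At order $\varepsilon^2$, varying one action gives $WB^i(\tilde P-P)W^\top=0$ for all $i\ge1$. The matrix $B$ is invertible, and $(W,B)$ is observable for generic $W$ in the family. Thus $(\tilde P-P)W^\top=0$ for these $W$, whose rows together span $\mathbb R^d$. Hence $\tilde P=P$ and $\tilde\Sigma=\Sigma$.

*Part 2.* Set every $\beta_b=\log\lambda$ and let $\lambda\to0$. Then $\tau_0\to1$ boundedly. By (2), which also holds without the factor $\tau_a$, the operator $T_0$ converges in Hilbert–Schmidt norm to the transition operator of action $0$. So $\nu$ converges in $\mathcal H$ to the invariant density $\nu_0$ of that operator, which is positive and does not depend on $W$.

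For $a\ne0$, the function $\lambda^{-1}\tau_a(Wz+\beta)$ increases to $e^{w_a^\top z}$. Functions of at most exponential growth define bounded functionals on $\mathcal H$. For distinct nonzero actions $a,b$, dominated convergence gives
$$\lambda^{-2}p_{ab}\to\mathbb E\exp(w_a^\top Z+w_b^\top Z'),\qquad Z\sim\nu_0,\quad Z'\mid Z\sim\mathcal N(f(Z,a),\Sigma).$$
Rows $a$ and $b$ of $W^0$ are independent, so $(w_a,w_b)$ ranges over an open subset of $\mathbb R^{2d}$. The moment generating function is entire. It is therefore determined everywhere, and so is the law of $(Z,Z')$. Since $\nu_0>0$ and $f$ is continuous, this determines $f(\cdot,a)$ and $\Sigma$.

For $f(\cdot,0)$, make action $1$ the reference action. By Lemma 1, the two systems still have equal $p$ after this relabeling. The new rows $-w_1$ and $w_2-w_1$ are independent, so the same argument applies to the word $(0,2)$. Finally, $f$ determines its coefficients by Assumption 1. □

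### A.6 Proof for Lemma 4

If $r\ge d$, each $W_e$ is injective. Then $y$ depends only on $\omega_1$ and also only on $\omega_2$, so it is constant.

Let $r<d$, so that the policies vary in open sets. Write $W_ey=\psi_e(\omega_e)$. Choose a point of the domain at which any $d$ rows of the stacked policy matrix are independent. Since $Er>d$, every row takes part in a linear relation. Hence there are nonzero vectors $u_e\in\mathbb R^r$ with $\sum_eW_e^\top u_e=0$. We work near this choice of $(u_e,\omega_e)_e$.

Put $m_e=W_e^\top u_e$ and $h_e=u_e^\top\psi_e(\omega_e)$. Each map $(u_e,\omega_e)\mapsto m_e$ is a submersion, because $u_e\ne0$. Moreover $\sum_eh_e=(\sum_em_e)^\top y$.

Given $m_e$ near its base value, we can choose the other environments' variables to make $\sum_{e'}m_{e'}=0$, and they then determine $h_e$. So $h_e=H_e(m_e)$ for a smooth function $H_e$, and
$$\sum_eH_e(m_e)=0\qquad\text{whenever}\qquad\sum_em_e=0.\tag{9}$$

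Each $H_e$ is affine. If $E\ge3$, eliminate $m_3$ in (9) and take the mixed derivative in $m_1$ and $m_2$. This gives $\nabla^2H_3=0$, and the other indices are symmetric.

If $E=2$, then $r<d<2r$ forces $r\ge2$. The function $u\mapsto H_e(W_e^\top u)=u^\top\psi_e$ is linear. Thus $v^\top\nabla^2H_e(m_e)v=0$ for every $v=W_e^\top u'$. Fix $u'$ independent of $u_e$, and vary $W_e$ while keeping $W_e^\top u_e=m_e$. Then $v$ ranges over an open set, so again $\nabla^2H_e=0$.

By (9), the $H_e$ have a common constant gradient $y_*$. Differentiating $u_e^\top\psi_e=H_e(W_e^\top u_e)$ in $u_e$ gives $W_ey=\psi_e=W_ey_*$ for all $e$. The stacked matrix has rank $d$, so $y=y_*$ locally. By analyticity, $y=y_*$ everywhere. □

### A.7 Proof for Theorem 1

*Step 1: reduction to policy families.* By Lemma 1, $\tilde\theta\in\mathcal I(\theta,\boldsymbol\omega)$ if and only if
$$p(\tilde\theta,\omega_e)=p(\theta,\omega_e)\qquad\text{for all }e.\tag{10}$$
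The set of $(\theta,\boldsymbol\omega)$ with a solution $\tilde\theta\ne\theta$ is the projection of a locally closed set. It is therefore $\sigma$-compact and measurable.

It suffices to show that this set is null in $\mathcal X=\Theta\times\prod_e\Omega_e$ for every choice of policy families. Indeed, almost every $W_e^0$ defines a family, and $(M,\beta)\mapsto(W_e^0M,\beta)$ is a submersion onto it. By Fubini's theorem, we can then fix $(M_e)$ so that the bad $(\theta,(W_e^0,\beta_e)_e)$ form a null set. The maps $W_e^0\mapsto W_e^0M_e$ are linear isomorphisms, so the original set is null.

*Step 2: competitors lie on analytic branches.* The common zero set of a family of analytic functions is a countable union of analytic submanifolds. To see this, induct on the dimension of the connected ambient manifold. Either all the functions vanish identically, or some function $g$ does not. In the second case, the zeros of $g$ are covered by the countably many hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\neq0\}$, taken in charts. Apply the induction hypothesis to their components.

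Decompose the solution set of (10) in $\mathcal X\times\Theta$ in this way. By Sard's theorem, almost every point of $\mathcal X$ is a regular value of the projection from every piece. At such a point, the implicit function theorem puts every competitor on an analytic branch $\kappa$, defined on a neighborhood, with
$$p\big(\kappa(\theta,\boldsymbol\omega),\omega_e\big)=p(\theta,\omega_e)\qquad\text{for all }e.\tag{11}$$

*Step 3: the competitor may be taken generic.* Suppose the theorem fails. Then there is such a branch on a nonempty open set where $\kappa\ne\theta$ and Lemma 2(1) holds. Differentiate (11) in $\theta$. The stacked right side has injective differential, so the square matrix $\partial_\theta\kappa$ is invertible.

Thus $(\theta,\boldsymbol\omega)\mapsto(\kappa,\boldsymbol\omega)$ is a local diffeomorphism, and preimages of closed null sets under it are closed and null. After shrinking the open set, all generic conditions used below hold for both $\theta$ and $\kappa$. Fix $\theta$, and let $\boldsymbol\omega$ vary in a small product of connected open sets.

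*Step 4: case (a).* Here $E\ge2$ and $Er>d$. Tildes denote the parameters of $\kappa$. Differentiate equation $e$ of (11) in $\omega_{e'}$, for $e'\ne e$. By Lemma 2(2), $\zeta(\kappa,\omega_e)$ depends only on $\omega_e$.

Apply Lemma 4 to $\tilde{\bar x}$ and to each column of each $\tilde B^j\tilde C$. All of them are constant. By controllability, $\tilde B$ is constant.

Next, every $W_e\tilde B^j\tilde PW_e^\top$ depends only on $\omega_e$. By observability, so does $\tilde PW_e^\top$, and hence so does its transpose $W_e\tilde P$. Lemma 4 shows that $\tilde P$ is constant.

So $\kappa$ does not depend on $\boldsymbol\omega$. Equation (11) for $e=1$ now holds with a fixed competitor on an open subset of $\Omega_1$, and by analyticity on all of $\Omega_1$. Lemma 3(1) gives $\kappa=\theta$, a contradiction.

*Step 5: case (b).* Differentiate the first $E^\star$ equations of (11) in $\omega_E$. By Lemma 2(1), applied at $\kappa$ to these $E^\star$ policies, $\kappa$ does not depend on $\omega_E$. Fix the other policies. The last equation then holds with a fixed competitor on an open subset of $\Omega_E$, and hence on all of $\Omega_E$. Lemma 3(2) gives $\kappa=\theta$, again a contradiction. □

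### A.8 Proof for Theorem 2

*Part (a).* Work first on a product of policy families. By Step 2 above and Lemma 2(1), at almost every point every competitor lies on a branch (11) whose stacked right side has injective differential in $\theta$. By the chain rule, the stacked map $p$ also has injective differential at the competitor.

The points where this last property fails for some competitor form a $\sigma$-compact set, because $\partial_\theta p_v$ is continuous in $(\theta,\omega)$ by (2). The Fubini argument of Step 1 therefore applies. So for almost every $(\theta,\boldsymbol\omega)$, all points of the closed set $\mathcal I$ are isolated, which proves (a).

*Part (b).* Let $L_t(\theta;\varepsilon,s)$ be the logits of $(B,\varepsilon c,s^2\Sigma)$ under $(W,\beta)$. The logits of $\theta$ under $(\varepsilon W,\beta)$ are $L_t(\theta;\varepsilon,\varepsilon)$. By Lemma 5,
$$L_t(\theta;\varepsilon,s)=\beta+\varepsilon Wx_t+s^2R_t^\varepsilon+s^4S_t(\theta,\varepsilon,s),$$
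where $S_t$ is smooth and $R_t^\varepsilon$ is (5) with $y_j=\beta+\varepsilon Wx_j$.

*Step 1: a fourth-order statistic.* For $t\ge3$ and a function $F$ of $(a_1,a_2)$, with all later actions equal to $0$, put
$$\Delta_bF=F(b,b)-F(b,0)-F(0,b)+F(0,0).$$
This difference annihilates $x_t$ and the terms of (5) that are additive in the actions. Taylor expansion gives
$$\Delta_bR_t^\varepsilon=-\varepsilon^2\sum_{j=3}^t\Gamma_{t-j}v_{j,b}+O(\varepsilon^3),\qquad v_{j,b}=\tau''(\beta)\big[WB^{j-2}C\chi_b,\ WB^{j-3}C\chi_b\big].$$

We claim that $\Delta_bS_t(\theta,0,0)=0$. Set $\varepsilon=0$ and start at time $-n$, as in Lemma 5. By completing the Gaussian square, the log-probability of a word is a quadratic polynomial in the vectors $\chi_{a_j}$ plus
$$\log\mathbb E\exp\Big(-\sum_j\Lambda\Big(\beta+sV_j+s^2\sum_i\mathrm{Cov}(V_j,V_i)\chi_{a_i}\Big)\Big).$$
In this expression the actions enter only through $s^2\chi_{a_i}$. Its $s^4$ coefficient therefore has degree at most two in them. But $\Delta_bL_t$ is a third mixed difference, in $a_1$, $a_2$ and $a_t$, so it annihilates that coefficient. Letting $n\to\infty$ proves the claim.

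Let $\Psi_\varepsilon(\theta)$ collect the quantities $(L_t-\beta)/\varepsilon$ and $\Delta_bL_t/\varepsilon^4$ at $s=\varepsilon$, over all environments, all $b$, and all words with $t\le d+2$. By the above, $\Psi_\varepsilon(\theta)$ extends smoothly to $\varepsilon=0$. The components of $\Psi_0$ are
$$W_ex_t\qquad\text{and}\qquad-\sum_{j=3}^t\Gamma^e_{t-j}v^e_{j,b}.\tag{12}$$

*Step 2: the limit identifies $\theta$.* Generically, the policies are diverse, $(B,C)$ is controllable, and each $(W_e,B)$ is observable.

Generically, the vectors $W^\top v_{3,b}$, $1\le b\le r$, also span the range of $W^\top$. This is an analytic rank condition, so one example of rank $\min(r,d)$ suffices. Take $B=\frac12I$ and $C=W^\top$, where $W$ has an identity block of size $\min(r,d)$ and zeros elsewhere. Set every $\beta_b=\log\lambda$. Then $\lambda^{-1}v_{3,b}\to\frac12\chi_b$ for $b\le\min(r,d)$ as $\lambda\to0$, which gives the example.

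Assume these conditions, and suppose $\Psi_0(\tilde\theta)=\Psi_0(\theta)$. By diversity and (4), the first components in (12) determine $\bar x$ and $B^jC$ for $j\le d$. So $\tilde B=B$ and $\tilde c=c$, and the two systems have the same vectors $v^e_{j,b}$.

Now use the second components for $t=3,\dots,d+2$ in turn. With the spanning condition, they give $W_eB^i(\tilde P-P)W_e^\top=0$ successively for $i=0,\dots,d-1$. Observability and diversity give $\tilde P=P$. Hence $\tilde\theta=\theta$. The same steps, applied to a tangent vector, show that $\partial_\theta\Psi_0(\theta)$ is injective.

*Step 3: small positive $\varepsilon$.* If (b) fails, there are $\varepsilon_n\to0$ and $\theta_n\in K\setminus\{\theta\}$ with $\Psi_{\varepsilon_n}(\theta_n)=\Psi_{\varepsilon_n}(\theta)$. Compactness and Step 2 give $\theta_n\to\theta$. Along a subsequence, $(\theta_n-\theta)/|\theta_n-\theta|$ converges to a unit vector. By joint smoothness of $\Psi$, this vector lies in $\ker\partial_\theta\Psi_0(\theta)$, a contradiction. □
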